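\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\LOW}{\textsc{low}}
\newcommand{\DONE}{\textsc{done}}

\title{Learning to Cache with One Spare Counter:\\
The Optimal Trade-off between Regret and Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache that learns which files are popular pays for this in misses and in
counters. Consider a cache of size $C$ and independent requests to a library of
$L$ files, with a gap $\Delta$ between the $C$th and $(C+1)$st largest
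popularities. Bura et al.\ bounded the regret of the Least Frequently Used (LFU)
algorithm, which keeps $L$ counters, by $\min(16/\Delta^2,\,4C(L-C)/\Delta)$. We
improve the order of this bound while removing the dependence of the number of
counters on the library. For every $g\ge1$, we give an algorithm that never uses
more than $C+g$ counters and has regret $O(\ln(2+C/g)/\Delta)$ at all times. It
needs no knowledge of the library, the popularities or the horizon. We then prove
a matching lower bound for every $g\ge1$ and $\Delta\le1/(4C)$, and show that $C$
counters cannot guarantee bounded regret. Thus one spare counter is necessary and
sufficient for bounded regret, and $2C$ counters attain the worst-case rate
$1/\Delta$ that is optimal even with unlimited memory.
\end{abstract}

\section{Introduction}

A cache is useful to the extent that it holds the files that clients will ask for
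next. When requests are drawn independently from a fixed popularity distribution,
the best choice is the set of the $C$ most popular files, and a caching algorithm
has to discover this set from the requests. Bura, Rengarajan, Kalathil,
Shakkottai and Chamberland \cite{bura} measured the speed of this discovery by the
regret $R(T)$, the number of hits lost in $T$ requests relative to the best set.
Their Theorem~1 states that the Least Frequently Used (LFU) algorithm satisfies
\begin{equation}\label{eq:old}
\E[R(T)]<\min\Big(\frac{16}{\Delta^2},\ \frac{4C(L-C)}{\Delta}\Big),
\end{equation}
where $L$ is the library size and $\Delta$ is the gap between the $C$th and
$(C+1)$st largest popularities.

LFU needs a counter for every file in the library. The same paper shows that
counting only within a fixed window leads to linear regret, and proposes
LFU-Lite, which has bounded regret and creates counters only for files that look
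promising. However, LFU-Lite never releases a counter. Every file of positive
popularity eventually looks promising, so its counter bank almost surely grows to
contain all such files. Its regret bound also exceeds \eqref{eq:old}.

A hard limit on the number of counters changes the problem. To examine a new
file, the algorithm must forget an old one, and a forgotten file can be recovered
only by picking it out of the request stream again. Is bounded regret still
possible? If so, how much is each counter worth?

\subsection*{Main Results}

We allow $C+g$ counters, one for each cached file and $g$ spare ones. We show that
for $g\ge1$ and $\Delta\le1/(4C)$, the best regret that can be guaranteed over all
libraries, horizons and distributions of gap $\Delta$ is
\[
\Theta\Big(\frac{\ln(2+C/g)}{\Delta}\Big).
\]

We first give an algorithm, LFU-Rent, that attains this rate for every $\Delta>0$
given only $C$ and $g$ (Theorem~\ref{thm:main}). With $2C$ counters its regret is
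$O(1/\Delta)$. This removes a factor $1/\Delta$ from the first term of
\eqref{eq:old} and a factor $C(L-C)$ from the second. With $C+1$ counters it loses
only a factor of order $\ln(2+C)$.

We next prove the matching lower bound (Theorem~\ref{thm:lower}). It applies to
every algorithm that handles file names through equality tests, however much
numerical state it keeps. Finally, we show that without a spare counter, no such
algorithm has bounded regret on all distributions
(Proposition~\ref{prop:zero}).

\subsection*{Related Work}

The closest work is \cite{bura}. Faizal et al.\ \cite{faizal} later proved
bounded stochastic regret for a perturbed version of LFU that also tolerates
adversarial requests, and Kumar et al.\ \cite{kumar} bounded the competitive ratio
of LFU against the offline optimum. Both algorithms count all files. For
adversarial requests, the regret grows as $\sqrt T$ \cite{paschos,bhatt}, and
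Zhang et al.\ \cite{zhang} use random projections to save memory while keeping it
sublinear. We know of no earlier guarantee of bounded regret with a number of
counters that depends only on $C$.

Our memory model comes from the study of frequent items in streams
\cite{misra,demaine,bose}. Demaine et al.\ \cite{demaine} showed that $m$ counters
detect frequencies down to roughly $1/\sqrt{mn}$ in a random stream of length $n$,
and that this is nearly optimal. The randomized admission policy of Ben Basat et
al.\ \cite{rap} identifies the top items of a Zipf distribution of exponent at most
one, with a bound on the number of counters that grows with $L$. These works do
not account for the hits lost while searching. Our hard instance is a many-needle
version of the needle problem \cite{lovett,braverman}. Limited memory has also
been studied for bandits \cite{liau,assadi}, where only the arms played are
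observed.

Several ingredients of our algorithm are borrowed. The counter bank modifies the
Misra--Gries summary \cite{misra}, and charges rent against credit as in Young's
Landlord algorithm \cite{young}. Assadi and Wang \cite{assadi} likewise let an
incumbent build up a budget as challengers arrive. The cache is chosen by entropic
regularization over sets, as in \cite{koolen}, and we analyze this choice by the
self-bounding method for stochastic experts \cite{gaillard,mourtada}. That
knowledge of a separating level permits bounded regret is the idea behind
\cite{bpr} and the CB-SI algorithm of \cite{bura}. We have to find our level, and
do so by a form of noisy binary search \cite{karp}.

\section{System Model}

We use the full observation model of \cite{bura}. The requests $x(1),x(2),\dots$
are independent elements of $\{1,\dots,L\}$ with $\PP(x(t)=j)=\mu_j$, where $L>C$.
For the analysis, files are numbered so that $\mu_1\ge\dots\ge\mu_L$, and
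$\mu_j=0$ for $j>L$. We write $\cC=\{1,\dots,C\}$ and assume that
$\Delta=\mu_C-\mu_{C+1}>0$. Before request $t$, the algorithm chooses a cache
$C(t)$ of at most $C$ files. As in \cite{bura}, changing the cache is free, and
the regret is
\[
R(T)=\sum_{t=1}^T\big(\one\{x(t)\in\cC\}-\one\{x(t)\in C(t)\}\big).
\]

An \emph{algorithm with $C+g$ counters} stores at most $C+g$ file names, initially
none, and can cache only files whose names it stores. At each step it learns which
stored names equal the request. It may then discard names and store the name of
the request. It has no other access to names. Its randomness and numerical state
are unrestricted, although our algorithm keeps only one number per name and a
constant number of further numbers.

\section{Caching with Spare Counters}

In this section we construct the LFU-Rent algorithm and prove the following
guarantee.

\begin{thm}\label{thm:main}
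There is an absolute constant $K$ such that, for all $C,g\ge1$, LFU-Rent uses at
most $C+g$ counters and satisfies, for all $L$, $\mu$ and $T$,
\[
\E[R(T)]\le K\,\frac{\ln(2+C/g)}{\Delta}.
\]
\end{thm}

\begin{remark}
Since $C\le1/\Delta$, this bound is never more than a constant times
\eqref{eq:old}, even for $g=1$. For a Zipf distribution of exponent one with
$L\ge C^2$, the bound \eqref{eq:old} has order $C^4\ln^2L$, while $2C$ counters
give $O(C^2\ln L)$. Each step with $C(t)\ne\cC$ costs at least $\Delta$, so the
theorem also implies that almost surely $C(t)=\cC$ for all large $t$.
\end{remark}

The algorithm charges each stored file a rent at every step, so that files whose
popularity is below the rent tend to leave. A subroutine called Probe tests whether
a proposed rent is too low. A subroutine called Hold keeps one rent for as long as
it appears to work. LFU-Rent alternates between searching for a rent and holding
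it.

Throughout the section, let
\[
\theta=\frac2{C+1},\qquad h=\min\Big(C,\Big\lfloor\frac{g-1}3\Big\rfloor\Big),
\qquad\lambda=\ln\Big(e+\frac C{h+1}\Big).
\]
We will often use
\[
\Delta\le\theta\le1\le C\theta\le2,\qquad\mu_{C+1}\le\theta/2,\qquad
Ce^{-\lambda}\le h+1,\qquad1\le\lambda=O(\ln(2+C/g)).
\]
All constants in $O(\cdot)$ are absolute. We write $\E_t$ for expectation given the
state before step $t$, and $\|Z\|_2=(\E Z^2)^{1/2}$. A prime denotes the value
after the current step. Subroutines may run forever, so sums over time are first
cut off at an arbitrary finite horizon. Our bounds do not depend on the horizon,
and pass to the limit by monotone convergence. A part of the algorithm that is not
reached contributes an empty sum.

\subsection{Counter Bank with Rent}

The bank has $m\in\{C+h,C+3h\}$ slots, so $m\le4C$ and $m\theta\le8$. A
\emph{stored} file $j$ occupies one slot and has a credit $z_j>0$. Every other file
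is \emph{free} and has $z_j=0$. A step is \emph{open} if some slot is empty at its
start, and \emph{full} otherwise. Each step has a threshold in $(0,\theta]$, set by
the calling subroutine. The \emph{rent} $\rho_t$ equals the threshold at a full
step and equals $-\theta$ at an open step. Every stored file is updated by
\[
z_j'=\big(z_j+\one\{x(t)=j\}-\rho_t\big)^+,
\]
and leaves the bank if $z'_j=0$. At an open step, a request for a free file puts it
in an empty slot with credit $1$. In all cases,
\begin{equation}\label{eq:credit}
\E_t[z_j'-z_j]\ge(\mu_j-\rho_t)\one\{j\text{ is stored}\}.
\end{equation}

To choose the cache, fix a resolution $\eps\in(0,\theta/8]$ and put
$\beta=\eps/\theta\le1/8$. Note that $h\eps\le C\eps\le1/4$. Slot $a$ has score
$\omega_a=z_j+1$ if it holds $j$, and $\omega_a=0$ if it is empty. Let
\begin{equation}\label{eq:phi}
\Phi=\inf_{\nu\in\mathbb R}\Big\{C\nu+\frac1\beta\sum_{a=1}^m
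\ln\big(1+e^{\beta(\omega_a-\nu)}\big)\Big\}.
\end{equation}
If $m>C$, the infimum is attained, and at the minimizer the weights
$y_a=(1+e^{-\beta(\omega_a-\nu)})^{-1}$ sum to $C$. Let
$y_\emptyset=(1+e^{\beta\nu})^{-1}$ be the weight of score zero. If $m=C$, then
$\Phi=\sum_a\omega_a$, and we set all weights, including $y_\emptyset$, to $1$.

The cache consists of the files in $C$ random slots, where slot $a$ is included with
probability $y_a$. For instance, lay intervals of lengths $y_a$ end to end and
select those that meet a uniformly shifted copy of the integers \cite{madow}. This
sampling does not affect the bank.

Let $r_t\ge0$ be the expected regret of step $t$ given the state, so that
$\E[R(T)]=\E\sum_{t\le T}r_t$. We also define an \emph{overhead}, which the
algorithm can compute:
\[
v_t=\beta\sum_ay_a(1-y_a)\one\{\text{slot $a$ holds }x(t)\}
+3y_\emptyset\one\{t\text{ is open}\}\le4.
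\]

We need three lemmas. The first shows that unpaid rent forces open steps, the
second that open steps secure popular files, and the third that $\Phi$ accounts for
the regret.

\begin{lem}\label{lem:balance}
Let $J$ be a set of files with initial total credit $Z_0$. Let $\kappa_t$ be the
number of stored files of $J$ at the start of step $t$, and let $\xi_t$ indicate that
$x(t)$ is one of them. Over any initial segment of steps of which $n$ are open,
\[
\sum_{t\text{ full}}(\rho_t\kappa_t-\xi_t)\le Z_0+17n+8.
\]
\end{lem}
\begin{proof}
An open step raises the total credit of $J$ by at most $1+m\theta\le9$. A full step
changes it by $\xi_t-\rho_t\kappa_t$, plus at most $m\theta\le8$ from taking positive
parts. The last term appears only if a file leaves, and then the next step is open.
It therefore appears at most $n+1$ times. The final credit is nonnegative.
\end{proof}

\begin{lem}\label{lem:keep}
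Suppose that all thresholds in some period are at most $\mu_j-d$, where $d>0$. Let
$\gamma=d/\mu_j$, and let $n$ count the open steps completed in the period. Then
$e^{-\gamma z_j+dn/2}$ is a supermartingale during the period. If $d\ge\eps$ and
$\gamma\ge\beta$, then so is $(e^{-\gamma z_j}+e^{-\beta z_j})e^{\eps n/4}$.
\end{lem}
\begin{proof}
For $0<\alpha\le\gamma\le1$, put $p_\alpha=\mu_j(1-e^{-\alpha})$. Then
$p_\alpha\ge\alpha\mu_j(1-\alpha/2)\ge\alpha(\mu_j-d)$ and $p_\gamma\ge d/2$.
If $j$ is stored, a step multiplies $e^{-\alpha z_j}$ in expectation by at most
$e^{\alpha\rho_t}(1-p_\alpha)$. If $j$ is free, the factor is $1$ at a full step and
$1-p_\alpha$ at an open step. So the factor is at most $1$ at full steps, and for
$\alpha=\gamma$ it is at most $e^{-d/2}$ at open steps. This proves the first claim.

For the second, consider an open step. If $j$ is stored, the two terms have factors
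at most $e^{-d/2}$ and $e^{-\beta\theta}=e^{-\eps}$. If $j$ is free, their sum falls
in expectation from $2$ to at most $2-d/2\le2e^{-\eps/4}$.
\end{proof}

In particular, the maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:keep}
\PP(j\text{ is free at some time of the period with }n\ge n_0)\le e^{-dn_0/2}.
\end{equation}

\begin{lem}\label{lem:place}
The following hold at every step.
\begin{enumerate}
\item[(a)] $\Phi$ is at least the sum of the scores of any $C$ or fewer slots, and at
most $C\max_a\omega_a+6/\eps$.
\item[(b)] $\E_t[\Phi'-\Phi]\le\sum_{j\in\cC}(\mu_j-\rho_t)-r_t+\E_tv_t$.
\item[(c)] $\E_tv_t\le r_t/8+\min(3h\eps/2,\ \eps r_t/\Delta)
+3y_\emptyset\one\{t\text{ is open}\}$.
\item[(d)] $(m-C)y_\emptyset^2\le\sum_{j\in\cC}e^{-\beta z_j}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For the lower bound, use $\ln(1+e^u)\ge u^+$ and $\omega_a\ge0$. For the upper
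bound, take $\nu=\max_a\omega_a$ in \eqref{eq:phi}.

(b) Put $\eta_a=\omega_a'-\omega_a+\rho_t$. Using $\nu-\rho_t$ in the definition of
$\Phi'$ gives
\[
\Phi'-\Phi+C\rho_t\le\frac1\beta\sum_a\ln\big(1+y_a(e^{\beta\eta_a}-1)\big),
\]
which holds with equality if $m=C$. Since $\rho_t\le1$, an occupied slot has
$\eta_a\le1$ if it holds the request and $\eta_a\le0$ otherwise, even if its file
leaves. In the first case its term is at most $y_a+\beta y_a(1-y_a)$. This follows by
applying $e^u\le1+u+u^2$, valid for $|u|\le1$, to a centered Bernoulli variable. An
empty slot has $\eta_a\le0$ unless it receives the request. In that case
$\eta_a\le2$, and its term is at most
$y_\emptyset(e^{2\beta}-1)/\beta\le3y_\emptyset$. Now take expectations, noting that
the hit probability is $\sum_{j\in\cC}\mu_j-r_t$.

(c) Let $\pi_j$ be the probability that file $j$ is cached, and let
$e_t=\sum_{j\in\cC}(1-\pi_j)$. The slots that hold no file of $\cC$ have total weight
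$e_t$. Hence
\[
r_t\ge\sum_{j\in\cC}(1-\pi_j)(\mu_j-\mu_{C+1})\ge\Delta e_t,\qquad
\sum_ay_a(1-y_a)\le\min(m-C,2e_t).
\]
Using $\mu_j\le\mu_{C+1}+(\mu_j-\mu_{C+1})^+$, we obtain
\[
\sum_j\mu_j\pi_j(1-\pi_j)\le r_t+\mu_{C+1}\min(3h,2r_t/\Delta).
\]
Multiply by $\beta$, and use $\beta\le1/8$ and $\beta\mu_{C+1}\le\eps/2$.

(d) We may assume $m>C$. Take a set $\mathcal A$ of $C$ slots that contains all stored
files of $\cC$. Then
$(m-C)y_\emptyset\le\sum_{a\notin\mathcal A}y_a=\sum_{a\in\mathcal A}(1-y_a)$. Also
$y_\emptyset(1-y_a)\le e^{-\beta\nu}e^{-\beta(\omega_a-\nu)}=e^{-\beta\omega_a}$.
Match each stored file of $\cC$ to its slot, and the free files of $\cC$ to the other
slots of $\mathcal A$. Matched pairs satisfy $\omega_a\ge z_j$, which gives the claim.
\end{proof}

\subsection{Probe Algorithm}

Probe takes a bank size $m$, a level $\tau\in[0,\theta/2]$, a resolution
$\eps\in(0,\theta/8]$ and a confidence parameter $s\ge64$. It lowers the threshold
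towards $\tau$ in stages, so that very popular files are secured before the bank can
fill with less popular ones. For $i\ge0$, let
\[
\eps_i=2^i\eps,\qquad\tau_i=\min(\theta,\tau+\eps_i),\qquad s_i=(i+1)^2s,
\]
\[
N_i=\Big\lceil\frac{s_i\lambda}{\eps_i}\Big\rceil,\qquad
T_i=\Big\lceil\frac{s_iN_i}{h\eps_i}\Big\rceil,\qquad
A_i=\lceil s_i\eps_iN_i\rceil,\qquad
w_i=\Big\lceil\frac{128\tau_i}{\eps_i^2}\Big\rceil,
\]
with $T_i=\infty$ if $h=0$. Let $I$ be the least $i$ with $\tau_i=\theta$. Each
ceiling that is used below changes its argument by at most a factor of two.

\begin{algorithm}[h]
\caption{Probe$(m,\tau,\eps,s)$}
\begin{algorithmic}
\STATE Start an empty bank with $m$ slots and resolution $\eps$
\FOR{stage $i=I,I-1,\dots,0$}
\STATE Run the bank with threshold $\tau_i$ until $N_i$ further open steps are completed
\STATE If $i<I$, also run a fresh scout during the stage, and return \LOW\ as soon as
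the stage has lasted $T_i$ steps or the scout has raised $A_i$ alarms
\ENDFOR
\STATE Return \DONE
\end{algorithmic}
\end{algorithm}

The \emph{scout} uses one counter outside the bank to detect popular files for which
the bank has no room. It works in rounds of $2w_i$ steps.
\begin{itemize}
\item If it has no candidate, it picks a uniformly random step in the first half of
the round. The request at that step becomes its candidate if that file is free at
the start of the step. Otherwise the candidate is a dummy of popularity zero.
\item The round is a \emph{pass} if the candidate receives at least
$w_i(\tau+\eps_i/4)$ requests in the second half, and a \emph{failure} otherwise. A
candidate is \emph{rejected} as soon as it has more failures than passes.
\item The scout raises an \emph{alarm}, and releases its candidate, as soon as at
least a quarter of the rounds of the current \emph{cycle} are passes. A cycle begins
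at the start of the stage and after each alarm.
\end{itemize}

\begin{thm}\label{thm:probe}
Probe$(m,\tau,\eps,s)$ has the following properties.
\begin{enumerate}
\item[(a)] Its expected total regret is $O(s^2\lambda/\eps)$.
\item[(b)] If at most $m-h$ files have popularity above $\tau$, it returns \LOW\ with
probability $O(1/s)$.
\item[(c)] If $\mu_{m+h}\ge\tau+2\eps$, it returns \DONE\ with probability $O(1/s)$.
\end{enumerate}
\end{thm}

The proof rests on an analysis of a single stage $i<I$. Call file $j$ \emph{popular}
if $\mu_j>\tau+\eps_i/2$, and \emph{heavy} if $j\le m$ and $\mu_j\ge\tau+4\eps_i$.
Let $\kappa_t$ be the number of slots that hold no popular file, and let
$B_i=(\#\{\text{popular files}\}-m)^+$. The number of free popular files always lies
between $B_i$ and $B_i+\kappa_t$. Let $D_i$ be the length of the stage, and put
\[
Y_i=\eps_i\sum_{t\in\text{stage }i}\kappa_t,\qquad
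H_i=\sum_{t\in\text{stage }i}\ \sum_{j\text{ heavy and free}}(\mu_j-\tau).
\]

We record two facts about the scout. By Chebyshev's inequality and monotonicity in the
popularity, a popular candidate fails a round with conditional probability at most
$1/8$, and a candidate of popularity at most $\tau$ passes with conditional
probability at most $1/8$. Such errors can be dominated by independent
Bernoulli$(1/8)$ variables. The running averages of the latter form a reverse
martingale, so they ever reach $c$ with probability at most $1/(8c)$. Hence, given
the past:
\begin{itemize}
\item[(S1)] a new popular candidate is rejected with probability at most $1/4$;
\item[(S2)] with probability at most $1/2$, a new cycle ends in an alarm without using
a candidate of popularity above $\tau$.
\end{itemize}

\begin{lem}\label{lem:stage}
For $i<I$, we have $\|Y_i\|_2=O(N_i)$, $\ B_i\eps_i\|D_i\|_2=O(s_iN_i)$, and
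$\E H_i=O(N_i)$.
\end{lem}
\begin{proof}
\emph{Bound on $Y_i$.} Apply Lemma~\ref{lem:balance} to the files that are not
popular, over stages $I,\dots,i$. At full steps its $\kappa_t$ agrees with ours. These
stages have thresholds at least $\tau_i$, and at most $\sum_{k=i}^IN_k=O(N_i)$ open
steps. Summing over their full steps, put
\[
Y=\frac{\eps_i}2\sum\kappa_t,\qquad M=\sum(\xi_t-\E_t\xi_t).
\]
Since $\E_t\xi_t\le(\tau_i-\eps_i/2)\kappa_t$, the lemma gives $0\le Y\le O(N_i)+M$.
Thus $\E Y=O(N_i)$, and
\[
\E M^2\le\E\sum\E_t\xi_t\le\frac{2\tau_i}{\eps_i}\E Y=O(N_i^2).
\]
So $\|Y\|_2=O(N_i)$. Finally, $Y_i\le2Y+m\eps_iN_i\le2Y+8N_i$.

\emph{Bound on $D_i$.} Assume $B_i\ge1$. In a cycle that uses $n$ candidates, failures
never exceed passes by more than $n$. Before the alarm, they exceed passes by more than
half the number of completed rounds. The cycle therefore has at most $2n$ rounds.

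A new candidate is popular with conditional probability at least $B_i\tau_i/2$. By
(S1), it escapes rejection with conditional probability at least $p=B_i\tau_i/4$. A
candidate that is not rejected either ends its cycle or is the last of the stage, so
there are at most $A_i$ of them. The number of candidates is thus dominated by a sum of
$A_i$ geometric variables of mean $1/p$. Hence
\[
\|D_i\|_2\le4w_i\cdot\frac{\sqrt2A_i}p=O\Big(\frac{s_iN_i}{B_i\eps_i}\Big).
\]

\emph{Bound on $H_i$.} Let $U_i$ count the steps of the stage at which some popular file
is free. If $h\ge1$, then $U_i\le T_i$. If $h=0$ and $B_i\ge1$, we use $U_i\le D_i$. If
$h=B_i=0$, then $U_i\le Y_i/\eps_i$. In every case,
\begin{equation}\label{eq:U}
\|U_i\|_2=O\Big(\frac{s_iN_i}{(h+1)\eps_i}\Big).
\end{equation}
Let $j$ be heavy, with $\mu_j=\tau+b\eps_i$ and $b\ge4$. In stages $i+1$ and $i$, the
threshold is at most $\tau+2\eps_i\le\mu_j-b\eps_i/2$. Stage $i+1$ has
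$N_{i+1}\ge s_i\lambda/(2\eps_i)$ open steps if stage $i$ is reached. By
\eqref{eq:keep}, $j$ is ever free in stage $i$ with probability at most
$e^{-bs_i\lambda/8}$. The Cauchy--Schwarz inequality, applied to each heavy file, gives
\[
\E H_i\le\|U_i\|_2\,m\eps_i\sup_{b\ge4}be^{-bs_i\lambda/16}
\le16\|U_i\|_2\,\eps_i(h+1)e^{1-s_i/4}.
\]
This is $O(N_i)$ by \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
(a) Let $\Psi=\Phi-\sum_{j\in\cC}z_j$ and
$W_t=\sum_{j\in\cC\text{ free}}(\mu_j-\rho_t)$. By Lemma~\ref{lem:place}(a), $\Psi$ is
nonnegative and starts at no more than $6/\eps$. Summing Lemma~\ref{lem:place}(b),(c)
and \eqref{eq:credit} over time gives
\[
\frac78\,\E\sum_tr_t\le\frac6\eps
+\E\sum_t\Big(W_t+\frac{3h\eps}2+3\cdot\one\{t\text{ is open}\}\Big).
\]
An open step contributes $O(1)$ to the last sum, because $W_t\le1+C\theta$.

At a full step of stage $I$, let $P_t$ be the total popularity of the stored files.
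Then $W_t\le1-P_t\le m\theta-P_t$. Also $h\eps\le m\theta-P_t$, because $m\theta\ge2$
when $h\ge1$. Lemma~\ref{lem:balance}, applied to all files, bounds the expected sum of
$m\theta-P_t$ over these steps by $O(N_I)$.

At a full step of stage $i<I$, only popular files contribute positively to $W_t$, and
each one that is not heavy contributes at most $4\eps_i$. The sum of $W_t$ over these
steps is at most $4Y_i+4\eps_iB_iD_i+H_i$, which has mean $O(s_iN_i)$ by
Lemma~\ref{lem:stage}. The time limit gives $h\eps D_i=O(s_iN_i)$. The regret is
therefore
\[
O\Big(\sum_{i=0}^Is_iN_i\Big)
=O\Big(\frac{s^2\lambda}\eps\sum_{i\ge0}(i+1)^42^{-i}\Big)
=O\Big(\frac{s^2\lambda}\eps\Big).
\]

(b) Fix $i<I$, and let $u_t$ count the free files of popularity above $\tau$. The
hypothesis gives $\kappa_t\ge h+u_t$. Reaching the time limit therefore requires
$Y_i\ge s_iN_i$, which has probability $O(1/s_i)$.

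Let $F$ be the number of alarms, and $Q$ the number of candidates of popularity above
$\tau$. At most $F+1$ cycles begin, so (S2) gives $\E F\le\E Q+(\E F+1)/2$. The scout
selects any given step with probability at most $1/w_i$, independently of the
evolution of the bank in that round. All files of popularity above $\tau$ have index
at most $m$. Hence
\[
\E Q\le\frac1{w_i}\E\sum_{t\in\text{stage }i}\ \sum_{j\text{ free},\,\mu_j>\tau}\mu_j
\le\frac1{w_i}\Big(\frac{4\tau_i}{\eps_i}\E Y_i+\E H_i\Big)=O(\eps_iN_i).
\]
So $\PP(F\ge A_i)\le(2\E Q+1)/A_i=O(1/s_i)$. It remains to note that
$\sum_i1/s_i=O(1/s)$.

(c) At the start of the $N_0$th open step of stage $0$, at most $m-1$ files are stored.
At least $h+1$ of the files $1,\dots,m+h$ are then free. By \eqref{eq:keep}, for each of
these files, the probability that this step is reached with the file free is at most
$e^{-\eps(N_0-1)/2}\le2e^{-s\lambda/2}$. Thus \DONE\ has probability at most
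$10Ce^{-s\lambda/2}/(h+1)\le10e^{1-s/2}$.
\end{proof}

\subsection{Hold Algorithm}

Hold is used only when $h\ge1$. It continues a call of Probe$(m,\tau,\eps,s)$ that has
returned \DONE, with the same bank and the threshold $\tau+\eps$. Put $N=N_0$, so that
$N\ge s\lambda/\eps$. Time is now counted from the start of Hold. After $t$ steps, let
$n_t$ be the number of open steps, and let
\[
\ell_t=\sum_{k\le t}(\tau+2\eps-\rho_k),\qquad V_t=\sum_{k\le t}v_k,\qquad
S_t=\min_{|\mathcal A|=C}\sum_{a\in\mathcal A}(\ell_t-z_a)^+.
\]
Here $\mathcal A$ ranges over sets of slots, and $z_a$ is the credit in slot $a$, or
zero if it is empty. Thus $S_t$ measures how far the bank is from holding $C$ files
whose credits grow as if their popularity were $\tau+2\eps$.

\begin{algorithm}[h]
\caption{Hold}
\begin{algorithmic}
\STATE Reset the credit of every stored file to $\theta N$
\STATE Run the bank with threshold $\tau+\eps$
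\STATE Stop after the first step $t$ with \ (i) $h\eps t>s(n_t+N)$ \ or \ (ii) $S_t+V_t>sN$
\end{algorithmic}
\end{algorithm}

In the next two statements, probabilities and expectations include the randomness of
the preceding call of Probe.

\begin{thm}\label{thm:hold}
Hold has the following properties.
\begin{enumerate}
\item[(a)] Its expected total regret is $O(s^2\lambda/\eps)$.
\item[(b)] Suppose that at most $m-h$ files have popularity above $\tau$, that
$\mu_C\ge\tau+3\eps$, and that $\eps\le\Delta/4$. Then the probability that Hold starts
and later stops is $O(1/s)$.
\end{enumerate}
\end{thm}

We first bound the loss due to good files outside the bank. Let
\[
G=\{j\in\cC:\mu_j\ge\tau+2\eps\},\qquad
X=\sum_t\ \sum_{j\in G\text{ free}}(\mu_j-\rho_t).
\]
For $j\in G$, put $d_j=\mu_j-\tau-\eps$ and $\gamma_j=d_j/\mu_j$. Then $d_j\ge\eps$ and
$\gamma_j\ge\eps/(\tau+2\eps)\ge\beta$, so both parts of Lemma~\ref{lem:keep} apply.

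\begin{lem}\label{lem:X}
$\E X=O(N)$.
\end{lem}
\begin{proof}
By \eqref{eq:keep}, a file $j\in G$ is free at no more than
$\sum_{n\ge0}e^{-\eps n/2}\le3/\eps$ open steps in expectation. As
$\sum_{j\in G}(\mu_j+\theta)\le3$, open steps contribute at most $9/\eps$.

Let $f_j$ be the expectation of $e^{-\gamma_jz_j}$ just after the reset, taken as zero if
Hold does not start. Applying \eqref{eq:keep} to stage $0$ gives
\[
f_j\le e^{-d_jN/2}+e^{-\gamma_j\theta N}\le2e^{-b_j},\qquad
b_j=d_jN\min(1/2,\theta/\mu_j)\ge\eps N/2\ge2\lambda.
\]
Since $d_jN\le b_j(2+\mu_j/\theta)$ and $be^{-b}\le e^{-b/2}$,
\begin{equation}\label{eq:f}
\sum_{j\in G}d_jNf_j\le2e^{-\lambda}\sum_{j\in G}(2+\mu_j/\theta)
\le6Ce^{-\lambda}\le12h.
\end{equation}
By rule (i), step $t+1$ takes place only if $n_t\ge h\eps t/s-N$. By
Lemma~\ref{lem:keep}, the expected number of steps at which $j$ is free is at most
\[
f_j\sum_{t\ge0}\exp\Big(-\frac{d_j}2\Big(\frac{h\eps t}s-N\Big)^+\Big)
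\le f_j\Big(1+\frac{sN}{h\eps}+\frac{2s}{h\eps d_j}\Big)
=O\Big(\frac{f_jsN}{h\eps}\Big).
\]
Each such full step adds $d_j$ to $X$. By \eqref{eq:f}, full steps contribute
$O(s/\eps)=O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hold}]
(a) Let $\Psi=\Phi-\sum_{j\in G}z_j-(C-|G|)\ell_t$. Initially
$\Psi\le C(\theta N+1)+6/\eps=O(N)$. A set of slots attaining $S_t$ contains $C-|G|$
slots that hold no file of $G$, and their credits sum to at least
$(C-|G|)\ell_t-S_t$. Applying Lemma~\ref{lem:place}(a) to these slots and those holding
files of $G$ shows that $\Psi\ge-S_t$.

Files of $\cC\setminus G$ have popularity below $\tau+2\eps$. Hence
Lemma~\ref{lem:place}(b) and \eqref{eq:credit} give
\[
\E_t[\Psi'-\Psi]\le-r_t+\E_tv_t+\sum_{j\in G\text{ free}}(\mu_j-\rho_t).
\]
Summing and using Lemma~\ref{lem:X}, we obtain
\begin{equation}\label{eq:hold}
\E\sum_tr_t\le O(N)+\E[V_{\rm end}-\Psi_{\rm end}],
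\end{equation}
where ``end'' refers to the stop or the horizon, whichever comes first. In one step,
each $\ell_t-z_a$ rises by at most $\tau+2\eps+\theta\le2\theta$, so $S_t$ rises by at
most $4$. Rule (ii) then gives
$V_{\rm end}-\Psi_{\rm end}\le V_{\rm end}+S_{\rm end}\le sN+8$. This proves (a).

(b) \emph{Rule (i).} Apply Lemma~\ref{lem:balance} to the files of popularity at most
$\tau$. Here $Z_0\le8N$, and $\kappa_t\ge h$ at full steps. Let $M\ge0$ be the supremum
of the partial sums of $\xi_t-(\tau+\eps/2)\kappa_t$ over full steps. For
$\alpha=\eps/2$, we have $\tau(e^\alpha-1)\le\alpha(\tau+\eps/2)$. The exponential of
$\alpha$ times the partial sum is thus a supermartingale, and $\E M\le2/\eps\le2N$. The
lemma gives
\[
\frac{h\eps}2(t-n_t)\le8N+17n_t+8+M,\qquad\text{so}\qquad h\eps t\le35n_t+32N+2M.
\]
As $s\ge64$, rule (i) can apply only if $M>sN/4$. This has probability at most $8/s$.

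\emph{Rule (ii).} By Markov's inequality, it suffices to show that $V_{\rm end}$ and
$\sup_tS_t$ have mean $O(N)$. Under our hypotheses $G=\cC$, and so $\Psi\ge0$.

By Lemmas~\ref{lem:keep} and~\ref{lem:place}(d), the mean of $y_\emptyset^2$ at the
$(n+1)$st open step, taken as zero if there is no such step, is at most
$2Ce^{-\eps n/4}/h\le4e^{\lambda-\eps n/4}$. Hence
\[
\E\sum_{t\text{ open}}y_\emptyset
\le\sum_{n\ge0}\min\big(1,2e^{\lambda/2-\eps n/8}\big)=O(\lambda/\eps).
\]
Since $\eps\le\Delta/4$, Lemma~\ref{lem:place}(c) gives
$\E V_{\rm end}\le\frac38\E\sum_tr_t+O(N)$. Together with \eqref{eq:hold}, this yields
$\E V_{\rm end}=O(N)$.

For $j\in\cC$, let $M_j\ge0$ be the supremum of the partial sums of
$\tau+2\eps-\one\{x(t)=j\}$ over the steps at which $j$ is stored. We have
\[
\mu_j(1-e^{-\beta})\ge\beta(\tau+3\eps)(1-\beta/2)\ge\beta(\tau+2\eps).
\]
So the exponential of $\beta$ times this partial sum is a supermartingale, and
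$\E M_j\le1/\beta$. The quantity $\ell_t-z_j$ starts at or below zero. It rises by at
most $\tau+2\eps-\one\{x(t)=j\}$ when $j$ is stored, and by at most $\mu_j-\rho_t$ when
$j$ is free. Choosing $\mathcal A$ to contain all stored files of $\cC$, we get
\[
S_t\le\sum_{j\in\cC}(\ell_t-z_j)^+\le X+\sum_{j\in\cC}M_j\qquad\text{for all }t.
\]
The right side has mean at most $\E X+C\theta/\eps=O(N)$.
\end{proof}

\subsection{LFU-Rent Algorithm}

LFU-Rent runs in epochs. Epoch $k$ starts afresh, narrows an interval
$[\sigma,\sigma+\delta]$ of levels by $k$ calls of Probe, and then tries to hold the upper
end. The parameter $s_*\ge64$ is an absolute constant, fixed in the proof.

\begin{algorithm}[h]
\caption{LFU-Rent}
\begin{algorithmic}
\FOR{epoch $k=1,2,\dots$}
\STATE $\sigma\gets0$, \ $\delta\gets\theta/2$
\FOR{$q=k,k-1,\dots,1$}
\STATE Run Probe$(C+h,\ \sigma+\delta/4,\ \delta/4,\ q^2s_*)$
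\STATE If it returns \LOW, set $\sigma\gets\sigma+\delta/4$
\STATE $\delta\gets3\delta/4$
\ENDFOR
\IF{$h\ge1$}
\STATE Run Probe$(C+3h,\ \sigma+\delta,\ \delta/4,\ s_*)$, followed by Hold if it returns \DONE
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bank and the scout use at most $C+3h+1\le C+g$ counters. The intervals are nested in
$[0,\theta/2]$, so all calls have admissible parameters. Let $\delta_k=(3/4)^k\theta/2$ be
the final length in epoch $k$. The call with index $q$ has resolution
$(4/3)^q\delta_k/4$. By Theorems~\ref{thm:probe}(a) and~\ref{thm:hold}(a), the expected
regret of epoch $k$, given that it starts, is
\begin{equation}\label{eq:epoch}
O\Big(\frac{s_*^2\lambda}{\delta_k}\Big(1+\sum_{q\ge1}q^4(3/4)^q\Big)\Big)
=O\Big(\frac{s_*^2\lambda}{\delta_k}\Big).
\end{equation}

We next show that an epoch with $\delta_k<\Delta/2$ ends with probability $O(1/s_*)$. Say
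that a call in the inner loop, with level $\tau$ and resolution $\eps$, \emph{errs} if it
returns \LOW\ although $\mu_{C+1}\le\tau$, or returns \DONE\ although
$\mu_{C+2h}\ge\tau+2\eps$. By Theorem~\ref{thm:probe}(b),(c), some call errs with
probability $O(\sum_q1/(q^2s_*))=O(1/s_*)$. The answer \LOW\ moves the lower end of the
interval to $\tau$, and the answer \DONE\ moves the upper end to $\tau+2\eps$. If the inner
loop ends without an error, we therefore have
\begin{equation}\label{eq:inv}
\sigma\le\mu_{C+1},\qquad\sigma+\delta_k\ge\min(\theta/2,\mu_{C+2h}).
\end{equation}

Suppose that $h=0$. From $1\ge C\mu_C+\mu_{C+1}=C\Delta+(C+1)\mu_{C+1}$, we get
$\theta/2-\mu_{C+1}\ge\Delta/2$. Then \eqref{eq:inv} implies $\delta_k\ge\Delta/2$, a
contradiction. So the epoch cannot end without an error.

Suppose that $h\ge1$ and that \eqref{eq:inv} holds. The last call has $m=C+3h$,
$\tau=\sigma+\delta_k$ and $\eps=\delta_k/4<\Delta/8$. Since $\mu_{C+2h}\le\theta/2$, we
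have $\tau\ge\mu_{C+2h}$, so fewer than $m-h$ files have popularity above $\tau$. Also
$\tau+3\eps\le\mu_{C+1}+7\delta_k/4<\mu_C$. By Theorems~\ref{thm:probe}(b)
and~\ref{thm:hold}(b), the epoch then ends with probability $O(1/s_*)$.

Fix $s_*$ so that every epoch with $\delta_k<\Delta/2$ ends with probability at most $1/2$,
given that it starts. Let $k_*\ge1$ be the first such epoch. As $\Delta\le\theta$, we have
$\delta_{k_*}\ge3\Delta/8$. Epoch $k_*+n$ starts with probability at most $2^{-n}$. By
\eqref{eq:epoch},
\[
\E[R(T)]=O\Big(\frac\lambda{\delta_{k_*}}
\Big(\sum_{n\ge0}(3/4)^n+\sum_{n\ge1}(2/3)^n\Big)\Big)
=O\Big(\frac{\ln(2+C/g)}\Delta\Big).\qedhere
\]
\end{proof}

\section{Limits of Caching with Few Counters}

\subsection{Algorithms with Spare Counters}

We now show that the dependence on $\Delta$, $C$ and $g$ in Theorem~\ref{thm:main} cannot
be improved.

\begin{thm}\label{thm:lower}
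Let $C,g\ge1$ and $0<\Delta\le1/(4C)$. There are $L$ and $T$ such that every algorithm with
$C+g$ counters satisfies, on some distribution of gap $\Delta$,
\[
\E[R(T)]\ge\frac{\ln(2+C/g)}{25\Delta}.
\]
\end{thm}

\begin{remark}
The logarithm has a simple source. When $q$ popular files remain to be found, about $g+q$
counters are available for the search, since any further counter displaces a file already
found. Finding the next file then costs about $1/((g+q)\Delta)$ hits.
\end{remark}

\begin{proof}
Put $\Lambda=\ln(1+C/(g+1))$. We prove two lower bounds and combine them.

\emph{A bound for unlimited memory.} This is a standard argument of Assouad type. Split
$2C$ files into pairs. In each pair, assign the popularities $1/(2C)\pm\Delta/2$ in a
uniformly random order, independently across pairs. We may pad the cache to $C$ files. The
expected regret of a step is then $\Delta/2$ times the expected number of files on which
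it disagrees with the optimal cache.

Reversing one pair changes the request distribution by a Kullback--Leibler divergence of
$\Delta\ln\frac{1+C\Delta}{1-C\Delta}\le3C\Delta^2$. For $t-1\le1/(6C\Delta^2)$, Pinsker's
inequality bounds the total variation distance between the two laws of the first $t-1$
requests by $1/2$. Each file is therefore misplaced with probability at least $1/4$, and
step $t$ costs at least $C\Delta/4$. For $T\ge1/(6C\Delta^2)$, some assignment has
$\E[R(T)]\ge1/(24\Delta)$.

\emph{A bound for limited memory.} Consider first an idealized library. Each request equals
each file of $\cC$ with probability $\Delta$. With the remaining probability it is a name
that never occurs again, which we denote by $*$. By conditioning on its randomness, we may
take the algorithm to be deterministic. We may also assume that it inserts a name only when
the name is not already stored, since it can simulate duplicates.

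A request is \emph{matched} if it equals a stored name. Let $\mathcal F_t$ record which
entry, if any, matched each request before time $t$, and the identities of the matched
requests. A stored entry is \emph{confirmed} if it has been matched since its insertion. A
file of $\cC$ is \emph{discovered} once it has been matched. Before step $t$, let $c_t$ and
$k_t$ be the numbers of confirmed and unconfirmed entries, and let $q_t$ be the number of
undiscovered files of $\cC$. These are determined by $\mathcal F_t$. With $u_t=C-c_t$, we
have $q_t\le u_t$ and $k_t\le u_t+g$.

For any unconfirmed entry and any $j\in\cC$, we claim that
\begin{equation}\label{eq:post}
\PP(\text{the entry is }j\mid\mathcal F_t)\le\frac\Delta{1-C\Delta}\le2\Delta.
\end{equation}
Fix an atom of $\mathcal F_t$, which determines the time $t_0$ at which the entry was
inserted. In any request sequence of this atom with $x(t_0)=j$, replace $x(t_0)$ by $*$. The
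request at $t_0$ was unmatched, and the entry has matched nothing since, so the new sequence
lies in the same atom. The replacement is injective and multiplies probabilities by
$(1-C\Delta)/\Delta$. This proves \eqref{eq:post}.

By \eqref{eq:post}, an unconfirmed entry lies in $\cC$ with conditional probability at most
$2C\Delta\le1/2$. The conditional regret $r_t$ of step $t$ is thus at least $\Delta u_t/2$.
Only an unconfirmed entry can lead to a discovery, so
\[
\PP(\text{discovery at }t\mid\mathcal F_t)\le2\Delta^2k_tq_t
\le2\Delta^2u_t(q_t+g)\le4\Delta(q_t+g)\,r_t.
\]
Divide by $4\Delta(q_t+g)$ and sum over $t$. Each discovery lowers $q_t$ by one, so
\[
\E[R(T)]\ge\frac{\PP(q_{T+1}=0)}{4\Delta}\sum_{q=1}^C\frac1{q+g}
\ge\PP(q_{T+1}=0)\frac\Lambda{4\Delta}.
\]
Since $r_t\ge\Delta q_t/2$, we also have $\E[R(T)]\ge\PP(q_{T+1}>0)\Delta T/2$. For
$T=\lceil\Lambda/\Delta^2\rceil$, it follows that $\E[R(T)]\ge\Lambda/(8\Delta)$.

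For a finite library, take $\mu_j=\Delta\one\{j\le C\}+(1-C\Delta)/L$, which has gap
$\Delta$. This replaces each $*$ by a uniformly random file. Except with probability at most
$T(T+C)/L$, these files are distinct and lie outside $\cC$, and the regret is unchanged. As
$|R(T)|\le T$, the lower bound holds up to an error that vanishes as $L\to\infty$, uniformly
over algorithms.

\emph{Combining the bounds.} We have $\ln(2+C/g)\le\ln2+\Lambda$, and
\[
\max\Big(\frac1{24},\frac\Lambda8\Big)\ge\frac{\ln2+\Lambda}{24\ln2+8}
>\frac{\ln2+\Lambda}{25}.
\]
The strict inequality absorbs the error due to finite $L$.
\end{proof}

\subsection{Algorithms without Spare Counters}

The assumption $g\ge1$ in Theorem~\ref{thm:main} is also necessary.

\begin{prop}\label{prop:zero}
For every $C$, there are two distributions $\mu$ and $\tilde\mu$ of positive gap such that
any algorithm with $C$ counters and bounded expected regret on $\mu$ has expected regret
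$\Omega(T)$ on $\tilde\mu$.
\end{prop}
\begin{proof}
Take $L=C+2$, $\mu\propto(6,\dots,6,4,3,3)$ and $\tilde\mu\propto(6,\dots,6,4,5,1)$, each
with $C-1$ sixes. The set $\{1,\dots,C\}$ is optimal for $\mu$ but not for $\tilde\mu$.
Bounded regret on $\mu$ implies that the cache differs from this set only finitely often,
almost surely. So for some $t_0$, the event that $C(t)=\{1,\dots,C\}$ for all $t\ge t_0$ has
positive probability under $\mu$.

Every history before $t_0$ that is possible under $\mu$ is possible under $\tilde\mu$. While
the cache is $\{1,\dots,C\}$, no other name is stored, so the observations have the same law
under both distributions. The event thus has positive probability under $\tilde\mu$. Every
step after $t_0$ then has expected regret at least a positive constant.
\end{proof}

\section{Conclusion}

We determined, up to an absolute constant, how the worst-case regret for a given gap depends
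on the number of counters. Bounded regret requires exactly one counter beyond the cache size,
and with $g$ such counters the optimal rate is $\ln(2+C/g)/\Delta$. This improves the order
of the bounds in \cite{bura} for both LFU and LFU-Lite, with a number of counters that does
not depend on the library.

Our constants are large and we have not optimized them, so we make no claim about
performance on traces. The logarithmic factor in the lower bound, and
Proposition~\ref{prop:zero}, concern counters and do not cover sketches that hash file names.
We also leave open the best regret with $C+g$ counters on each individual distribution.

\end{document}
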